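# Generalization of Nash Equilibria in Static Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of prediction games are computed on a training sample but played on new data. We determine for which loss functions this is statistically sound. If the losses of learner and adversary have distinct monotonicity, then *every* Nash equilibrium on $n$ instances gives an $O(1/n)$-equilibrium of the population game. The bound does not depend on the dimension. It holds for arbitrary instance-specific convex action spaces and any positive amount of regularization, although equilibria need not be unique and uniform convergence fails.

For adversaries whose loss has nonzero slope, we also prove the converse. With any other pair of losses, empirical equilibria can overfit. If such losses are not proportional, every learning rule needs a number of instances linear in the dimension, even when the population game has a unique equilibrium.

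## 1 Introduction

In the static prediction game of Brückner and Scheffer [1], a learner chooses a linear model while an adversary alters the inputs. Each player has a loss and a regularizer of its own. Both care about future data, but the game is solved on a sample. The spam filters in [1], for instance, are trained on 200 messages with up to 329,518 features. This raises the question whether an equilibrium on the sample remains close to an equilibrium on the distribution.

Earlier analyses concentrate on uniqueness. Theorem 1 of [1] asserts that the equilibrium is unique whenever one loss is increasing and the other decreasing. That assertion is false (Section 5). Brückner et al. [2] and Rota Bulò et al. [3] obtain uniqueness under further conditions, which include sufficiently strong regularization.

Known dimension-free statistical guarantees also rest on conditions that force uniqueness. Zhang et al. [4] treat strongly convex, strongly concave zero-sum games by algorithmic stability. In the terminology of Perdomo et al. [5], equilibrial models are performatively stable, and Mendler-Dünner et al. [6] learn them at rate $O(1/n)$ under a contraction condition. Beyond that condition, Anagnostides et al. [7] show that stable models are in general PPAD-hard to compute. Farina and Perdomo [8] avoid the condition by learning a mixture of models, with the data responding to the realized model. Such a mixture need not yield a Nash equilibrium. Rodemann et al. [9] bound performative generalization errors through Wasserstein distances and covering numbers, which depend on the dimension.

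We show that the monotonicity condition of [1] is exactly the condition under which all empirical equilibria generalize independently of the dimension. As in [1], and unlike in [5, 6, 8], the sample reveals the adversary's costs for each instance. We also classify the losses for which *any* rule can learn an equilibrium independently of the dimension. The spam filtering losses of [1] fall on the learnable side. The usual losses of strategic classification [5, 10] fall on the other side.

The positive result cannot be derived from uniform convergence, which fails here much as it does in stochastic convex optimization [11, 12]. We show instead that all equilibria lie in a data-dependent set of bounded Gaussian width. Foster et al. [13] study generalization over data-dependent sets, and Park et al. [14] use contraction to cover the trajectories of stochastic gradient descent. In our setting the game itself need not contract. Contraction appears only after two scalars per instance have been frozen.

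Section 2 defines the population game. Section 3 proves the generalization bound and derives an approximation algorithm from it. Section 4 treats the remaining loss functions, Section 5 gives examples, and Section 6 concludes.

## 2 Modeling the Population Game

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $0<\lambda,\mu\le1$. The *learner* chooses a model $w$ from a nonempty compact convex set $A\subseteq B$. Its regularizer $\Omega$ is continuous and $\lambda$-strongly convex on $A$.

An *instance* $z$ has three parts:

- a label $y\in\{-1,+1\}$;
- a nonempty compact convex set $K_z\subseteq B$ of inputs into which the *adversary* can turn it;
- a continuous, $\mu$-strongly convex regularizer $\Omega_z$ on $K_z$, shifted to have minimum zero.

In the experiments of [1], $K_z$ is a box around the original input and $\Omega_z$ is a multiple of the squared distance from that input. Regularizers equal $+\infty$ outside their domains. The usual measurability is assumed.

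The losses $\ell_{+1}(s,y)$ of the learner and $\ell_{-1}(s,y)$ of the adversary are convex and three times continuously differentiable in $s\in[-1,1]$. Their first two derivatives are bounded by one in absolute value. These normalizations can be achieved by rescaling inputs and costs. We often omit the argument $y$.

Given a distribution $q$ of instances, the adversary chooses a map $\xi$ with $\xi(z)\in K_z$. The costs are

$$\theta_{+1}(w,\xi)=\mathbb E_q\,\ell_{+1}(w^{\mathsf T}\xi(z),y)+\Omega(w),\qquad \theta_{-1}(w,\xi)=\mathbb E_q\big[\ell_{-1}(w^{\mathsf T}\xi(z),y)+\Omega_z(\xi(z))\big].\tag{1}$$

A pair $(w,\xi)$ is an *$\varepsilon$-equilibrium* if neither player can lower its cost by more than $\varepsilon$ unilaterally. A model is *$\varepsilon$-equilibrial for $q$* if it belongs to such a pair, and *equilibrial* if this holds with $\varepsilon=0$. The *empirical game* uses the empirical distribution of a sample $S=(z_1,\dots,z_n)$ drawn independently from $q$. It is the game of [1] with an action space and a regularizer of the adversary that decompose over instances.

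Let $\xi_z(w)$ be the unique minimizer of $\ell_{-1}(w^{\mathsf T}\xi)+\Omega_z(\xi)$. The gradient of the learner's loss at this best response is

$$G_z(w)=\ell_{+1}'\big(w^{\mathsf T}\xi_z(w)\big)\,\xi_z(w).\tag{2}$$

We write $G_q$ for its mean under $q$ and $G_S$ for its sample mean. A model is equilibrial for $q$ exactly if $0\in\partial\Omega(w)+G_q(w)$. By strong convexity of the learner's cost,

$$e\in\partial\Omega(w)+G_q(w)\quad\Longrightarrow\quad w\text{ is }\tfrac{\|e\|^2}{2\lambda}\text{-equilibrial for }q,\tag{3}$$

where the adversary plays its best response.

We have $\|G_z\|\le1$, and $G_z$ is Lipschitz with constant $L=4/\mu$. To see this, put $\xi=\xi_z(w)$, $s=w^{\mathsf T}\xi$ and $b=\ell'_{-1}(s)$, so that $-bw\in\partial\Omega_z(\xi)$. Let $\Delta$ denote differences between two models. Strong convexity of $\Omega_z$ and $\Delta b\,\Delta s\ge(\Delta b)^2$ give

$$\mu\|\Delta\xi\|^2\le-\Delta(bw)^{\mathsf T}\Delta\xi\le-\Delta b\,\Delta s+|\Delta b|\,\|\Delta w\|+\|\Delta w\|\,\|\Delta\xi\|\le\tfrac14\|\Delta w\|^2+\|\Delta w\|\,\|\Delta\xi\|.$$

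Hence $\|\Delta\xi\|\le\frac{3}{2\mu}\|\Delta w\|$, and $\|\Delta G_z\|\le\|\Delta w\|+2\|\Delta\xi\|\le L\|\Delta w\|$. An equilibrium therefore exists, by Brouwer's theorem applied to $w\mapsto\arg\min_u\,\Omega(u)+G_q(w)^{\mathsf T}u$.

## 3 Generalization for Opposed Loss Functions

We call the losses *opposed* if, for each label, one is non-decreasing and the other is non-increasing. This is the distinct monotonicity of [1]. We require no relation between the curvatures of the losses and no lower bound on $\lambda\mu$.

**Theorem 1.** *Let the losses be opposed. For all $d$, $q$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every equilibrial model of the empirical game is $\varepsilon_n$-equilibrial for $q$, where*

$$\varepsilon_n=C\,\frac{(\lambda\mu)^{-3}+\log(2/\delta)}{\lambda\mu^2\,n}\tag{4}$$

*and $C$ is an absolute constant.*

The Gaussian width of a bounded set $X$ is $\omega(X)=\mathbb E\sup_{x\in X}g^{\mathsf T}x$, for a standard Gaussian vector $g$. It is additive under Minkowski sums and Cartesian products. The proof uses three known facts.

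- **Sudakov–Fernique inequality** [15, Theorem 7.2.11]. If $\phi$ is $K$-Lipschitz on $X$, then $\omega(\phi(X))\le K\omega(X)$.
- **Talagrand's comparison inequality** [15, Theorems 8.5.5 and 8.6.1]. Let a process on $W\subseteq B$ satisfy $P(|X_w-X_{w'}|>u)\le2\exp(-u^2/(K\|w-w'\|)^2)$ for all $u>0$. Then $\sup_{w,w'}|X_w-X_{w'}|\le CK(\omega(W)+\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$.
- **Hoeffding's inequality for vectors** [16]. Independent uniform signs $\sigma_i$ satisfy $P(\|\sum_i\sigma_ib_i\|>u)\le2\exp(-u^2/(2\sum_i\|b_i\|^2))$.

**Proof.** *Step 1: Freezing the slopes.* For an instance $z$, choose $\nu\in\{-1,+1\}$ with $\nu\ell'_{+1}\ge0\ge\nu\ell'_{-1}$ for its label. Define $M_z(u)=\nu\nabla\Omega_z^*(\nu u)$, where $\Omega_z^*$ is the convex conjugate. This is the gradient of a convex function. Since $K_z\subseteq B$ and $\Omega_z$ is $\mu$-strongly convex,

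$$\|M_z(u)\|\le1,\qquad(M_z(u)-M_z(u'))^{\mathsf T}(u-u')\ge\mu\|M_z(u)-M_z(u')\|^2.\tag{5}$$

In particular, $M_z$ is $1/\mu$-Lipschitz. The adversary's optimality condition reads $\xi_z(w)=\nabla\Omega_z^*(-\ell'_{-1}(s)w)$ with $s=w^{\mathsf T}\xi_z(w)$. Therefore

$$G_z(w)=\alpha M_z(\beta w),\qquad\alpha=|\ell'_{+1}(s)|,\quad\beta=|\ell'_{-1}(s)|.\tag{6}$$

This is the only place where we use that the losses are opposed.

We now treat the slopes as free parameters. Let $T=[0,2]\times[0,1]$. For instances $z_1,\dots,z_N$ and $t=(\alpha_i,\beta_i)_{i\le N}\in T^N$, let $w(t)$ solve

$$0\in\partial\Omega(w)+m_t(w),\qquad m_t(w)=\frac1N\sum_{i=1}^N\alpha_iM_{z_i}(\beta_iw).\tag{7}$$

Because $m_t$ is the gradient of a convex function, $w(t)$ is the unique solution of a strongly convex program. Put $W=\{w(t):t\in T^N\}$.

*Step 2: The width of $W$.* We claim that, for any number of instances in any dimension,

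$$\omega(W)\le8(\lambda\mu)^{-3/2}.\tag{8}$$

Write $\kappa=\lambda\mu\le1$ and $R_i(w,\alpha,\beta)=w-\mu\alpha M_{z_i}(\beta w)$. Fix $(\alpha,\beta)\in T$, and let $\Delta M$ be the difference of $M_{z_i}(\beta w)$ between two models. Equation 5 and $\beta\le1$ give $\Delta M^{\mathsf T}\Delta w\ge\mu\|\Delta M\|^2$. Thus

$$\|\Delta R_i\|^2\le\|\Delta w\|^2-\alpha(2-\alpha)\mu^2\|\Delta M\|^2\le\|\Delta w\|^2.$$

For fixed $w\in B$, changing $t_i=(\alpha,\beta)$ moves $R_i$ by at most $\mu|\Delta\alpha|+2|\Delta\beta|\le\sqrt5\,\|\Delta t_i\|$. When both arguments change, we obtain

$$\|\Delta R_i\|^2\le(1+\kappa)\|\Delta w\|^2+5(1+1/\kappa)\|\Delta t_i\|^2.$$

So $R_i(W\times T)$ is a 1-Lipschitz image of $\sqrt{1+\kappa}\,W\times\sqrt{5(1+1/\kappa)}\,T$. Since $\omega(T)=3/\sqrt{2\pi}$, the Sudakov–Fernique inequality yields

$$\omega(R_i(W\times T))\le(1+\kappa/2)\,\omega(W)+4/\sqrt\kappa.$$

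The proximal map $J=(I+\mu\partial\Omega)^{-1}$ is Lipschitz with constant $1/(1+\kappa)$. Equation 7 is equivalent to $w=J(\frac1N\sum_iR_i(w,\alpha_i,\beta_i))$. Hence $W$ is contained in the image under $J$ of the Minkowski average of the sets $R_i(W\times T)$. Taking widths gives

$$(1+\kappa)\,\omega(W)\le(1+\kappa/2)\,\omega(W)+4/\sqrt\kappa.$$

As $W$ is bounded, its width is finite, and Equation 8 follows.

*Step 3: Symmetrization.* Let $W_S$ be the set of solutions of Equation 7 for the sample $S$ and $t\in[0,1]^{2n}$. By Equation 6, it contains every equilibrial model of the empirical game. Define

$$D_S=\sup_{w\in W_S}\|G_S(w)-G_q(w)\|.$$

Draw a second independent sample $S'$, and let $W$ be the set of Step 1 for all $2n$ instances. Doubling the weights $\alpha_i$ on $S$ and setting them to zero on $S'$ shows that $W_S\subseteq W$. For each fixed $w$, Markov's inequality gives $\|G_{S'}(w)-G_q(w)\|\le\sqrt{2/n}$ with probability at least $1/2$. Consequently,

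$$P\big(D_S>u+\sqrt{2/n}\big)\le2P\Big(\sup_{w\in W}\|G_S(w)-G_{S'}(w)\|>u\Big).$$

Exchanging $z_i$ and $z_i'$ leaves $W$ unchanged. The last supremum is therefore distributed as $\sup_{w\in W}X_w$, where

$$X_w=\frac1n\Big\|\sum_{i=1}^n\sigma_i\big(G_{z_i}(w)-G_{z_i'}(w)\big)\Big\|.$$

Condition on both samples. Hoeffding's inequality for vectors gives

$$P(X_w>u)\le2e^{-nu^2/8},\qquad P(|X_w-X_{w'}|>u)\le2\exp\Big(-\frac{nu^2}{8L^2\|w-w'\|^2}\Big).$$

Apply the first bound at one point of $W$, and apply Talagrand's inequality with Equation 8 to the increments. With probability at least $1-\delta$,

$$D_S\le\frac{C'L}{\sqrt n}\Big((\lambda\mu)^{-3/2}+\sqrt{\log(2/\delta)}\Big)\le\sqrt{2\lambda\varepsilon_n}.\tag{9}$$

An empirical equilibrium satisfies $G_q(w)-G_S(w)\in\partial\Omega(w)+G_q(w)$. Equation 3 completes the proof. $\square$

The order $1/n$ cannot be improved. With a linear loss and an adversary who cannot move, the problem is that of estimating a mean.

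Strong convexity can also be supplied artificially. Suppose the regularizers are merely convex, and add $\frac\varepsilon2\|\cdot\|^2$ to each. An $\varepsilon/2$-equilibrium of the new game is an $\varepsilon$-equilibrium of the old one. Thus $O(\varepsilon^{-10})$ instances suffice, at constant confidence, for all convex regularizers and in every dimension.

Equation 9 covers all of $W_S$, and this leads to an algorithm that does not need a unique equilibrium.

**Algorithm 1** Approximate Equilibrium of Games with Opposed Loss Functions

1. Draw a sample $S$ of the smallest size $n$ with $\varepsilon_n\le\varepsilon/4$.
2. Set $h=\lambda\mu^2\sqrt{\lambda\varepsilon/2}\,/12$.
3. For each $t$ in a grid of mesh $h$ in $[0,1]^{2n}$, compute $w(t)$ and $e(t)=G_S(w(t))-m_t(w(t))$.
4. Return any $w(t)$ with $\|e(t)\|\le\sqrt{\lambda\varepsilon/2}$.

Some grid point passes the test. The slopes $t^*$ of an empirical equilibrium satisfy $e(t^*)=0$. Changing each coordinate by at most $h$ changes $m_t$ by at most $2h/\mu$. By strong convexity it changes $w(t)$ by at most $2h/(\lambda\mu)$, and hence $e(t)$ by at most $12h/(\lambda\mu^2)$.

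For the returned model, $e(t)+G_q(w)-G_S(w)$ lies in $\partial\Omega(w)+G_q(w)$. By Equations 3 and 9, the model is $\varepsilon$-equilibrial with probability at least $1-\delta$. For fixed $\lambda$, $\mu$ and $\delta$, the algorithm solves $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ convex programs, whatever the dimension. If $q$ is uniform on a training set, it is a randomized approximation scheme for the empirical game.

## 4 Generalization for Aligned Loss Functions

In this section $\ell'_{-1}$ has no zeros, so that we can define

$$\rho(s,y)=\ell'_{+1}(s,y)\,/\,\ell'_{-1}(s,y).\tag{10}$$

The losses are opposed exactly if $\rho\le0$ everywhere. Otherwise we call them *aligned*: at some score and label, both players want the score to move in the same direction. We call them *proportional* if $\rho(\cdot,y)$ is constant for each label.

For arbitrary losses, Step 3 above applies with $B$ in place of $W_S$ and $W$. Since $\omega(B)\le\sqrt d$, a sample of size $O(d/\varepsilon)$ always suffices for fixed $\lambda$, $\mu$ and $\delta$. The next theorem shows that this dependence on $d$ is exact.

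**Theorem 2.** *Let the losses be aligned. Each of the following statements holds for some $\lambda,\mu,c,C>0$ that depend only on the losses, for all $d\ge C$, with $\Omega(w)=\frac\lambda2\|w\|^2$ and a suitable action space $A$.*

*(a) There is a distribution $q$ such that, for each $n\le cd$, with probability at least $1/2$ the empirical game has an equilibrial model that is not $c$-equilibrial for $q$.*

*(b) Let the losses not be proportional. For every $0<\varepsilon\le c$, every $n$, and every randomized rule that maps $n$ instances to a model, there is a distribution $q$ whose game has a unique Nash equilibrium, and for which the rule returns an $\varepsilon$-equilibrial model with probability at most*

$$2\exp\big(C\sqrt\varepsilon\,n-cd\big).\tag{11}$$

The proof is deferred to the appendix. The rule in part (b) sees each sampled instance in full and has unlimited computing power. It still needs a sample size of order $d/\sqrt\varepsilon$.

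The construction has two ingredients specific to prediction games. Aligned instances cancel the learner's regularizer exactly. A non-constant ratio $\rho$ then lets a rational adversary produce vector fields that are not gradients. We use this freedom to hide the equilibrium at the end of a long path. The path construction adapts ideas of Lin and Sternfeld [17], Hirsch et al. [18], and Rubinstein [19]. The random bumps in part (a) follow Feldman [12].

Proportional losses are an exception to part (b), by a known argument. Danskin's theorem [20] shows that $V_z(w)=\min_\xi\ell_{-1}(w^{\mathsf T}\xi)+\Omega_z(\xi)$ has gradient $\ell'_{-1}(s)\xi_z(w)$. Hence $G_q$ is the gradient of $\Psi=\mathbb E_q[\rho(y)V_z]$, and the proximal method of Ghadimi et al. [21] applies.

**Algorithm 2** Approximate Equilibrium of Games with Proportional Loss Functions

1. Set $w_0=\arg\min\Omega$.
2. For $k=0,\dots,K-1$, let $g_k$ be the mean of $G_z(w_k)$ over $b$ fresh instances, and set $w_{k+1}=\arg\min_w\,\Omega(w)+g_k^{\mathsf T}w+L\|w-w_k\|^2$.
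3. Return one of $w_1,\dots,w_K$ uniformly at random.

We recall its analysis. Put $e_k=G_q(w_k)-g_k$ and $d_k=w_{k+1}-w_k$. In step $k$, the function $\Omega+\Psi$ increases by at most $\|e_k\|^2/L-L\|d_k\|^2/4$. Its total decrease is at most 2, and $\mathbb E\|e_k\|^2\le1/b$. So the average of $\mathbb E\,L^2\|d_k\|^2$ is at most $8L/K+4/b$.

The set $\partial\Omega(w_{k+1})+G_q(w_{k+1})$ contains a vector of norm at most $3L\|d_k\|+\|e_k\|$. By Equation 3 and Markov's inequality, $Kb=O(1/(\lambda^2\mu\varepsilon^2))$ instances yield an $\varepsilon$-equilibrial model with probability at least $2/3$.

These results combine into a classification. Call a guarantee *dimension-free* if, for all $\lambda$, $\mu$ and $\varepsilon$, a single sample size achieves it with probability $2/3$ for all $d$, $A$, $\Omega$ and $q$.

**Corollary.** *Let $\ell'_{-1}$ have no zeros.*

1. *There is a dimension-free guarantee that all empirical equilibria are $\varepsilon$-equilibrial if and only if the losses are opposed.*
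2. *There is a rule with a dimension-free guarantee of returning an $\varepsilon$-equilibrial model if and only if the losses are opposed or proportional.*

## 5 Examples

*Spam filtering.* The Nash model of [1] uses $\ell_{+1}=\log(1+e^{-ys})$ and $\ell_{-1}=\log(1+e^{ys})$. Here $\rho=-e^{-ys}<0$, so Theorem 1 applies. The boxes of [1] may be replaced by arbitrary convex sets that differ from message to message. The bound depends on the norms of inputs and models, through the normalization, but not on the number of features.

*Strategic classification.* Keep the learner's loss, and let every agent prefer a high score, so that $\ell_{-1}(s,y)=-s$ as in [5]. Then $\rho(s,+1)=1/(1+e^s)$ is positive and not constant. With agent-specific convex costs of manipulation, Theorem 2 shows that learning a stable classifier to constant accuracy takes $\Theta(d)$ instances. The difficulty comes from the positive agents, who want to be classified correctly. Reversing their preference gives $\ell_{-1}=ys$, for which Theorem 1 applies.

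*Multiple equilibria.* Theorem 1 covers games with several equilibria. Before normalization, take $d=n=1$ and $w,\xi\in[0,10]$, with

$$\ell_{+1}(s)=e^{-s},\qquad\ell_{-1}(s)=s,\qquad\Omega(w)=w^2/2000,\qquad\Omega_z(\xi)=(\xi-10)^2/2.$$

The best response is $\xi=10-w$. At this response, the derivative of the learner's cost is $w/1000-(10-w)e^{-w(10-w)}$. Its signs at $w=0,\,5,\,9.9,\,10$ are $-,+,-,+$. The game thus has at least three equilibria, although it meets the hypotheses of Theorem 1 in [1]. The proof given there infers positive definiteness of a non-symmetric matrix from its eigenvalues, which is not valid.

## 6 Conclusion

Distinct monotonicity of the losses does not make the equilibrium of a prediction game unique, but it makes every empirical equilibrium generalize at a dimension-free rate of order $1/n$. Among smooth convex losses for which the adversary's slope does not vanish, no other pair has this property. Apart from proportional losses, no other pair admits dimension-free learning by any method.

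We have not optimized the powers of $\lambda$ and $\mu$ in Equation 4. For aligned losses that are not proportional, the bounds $d/\sqrt\varepsilon$ and $d/\varepsilon$ agree in the dimension but not in the accuracy. The lower bounds use instance-specific regularizers with exponentially long descriptions, and they make no claim about a fixed quadratic cost.

## References

[1] M. Brückner and T. Scheffer. Nash equilibria of static prediction games. In *Advances in Neural Information Processing Systems*, 2009.

[2] M. Brückner, C. Kanzow, and T. Scheffer. Static prediction games for adversarial learning problems. *Journal of Machine Learning Research*, 13:2617–2654, 2012.

[3] S. Rota Bulò, B. Biggio, I. Pillai, M. Pelillo, and F. Roli. Randomized prediction games for adversarial machine learning. arXiv:1609.00804, 2016.

[4] J. Zhang, M. Hong, M. Wang, and S. Zhang. Generalization bounds for stochastic saddle point problems. In *Artificial Intelligence and Statistics*, 2021.

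[5] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *International Conference on Machine Learning*, 2020.

[6] C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. In *Advances in Neural Information Processing Systems*, 2020.

[7] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[8] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[9] J. Rodemann, U. Fischer-Abaigar, J. Bailie, and K. Muandet. Performative learning theory. arXiv:2602.04402, 2026.

[10] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *Innovations in Theoretical Computer Science*, 2016.

[11] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *Conference on Learning Theory*, 2009.

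[12] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016.

[13] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *Advances in Neural Information Processing Systems*, 2019.

[14] S. Park, U. Şimşekli, and M. A. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. In *Advances in Neural Information Processing Systems*, 2022.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[17] P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the American Mathematical Society*, 93(4):633–639, 1985.

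[18] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

[19] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Foundations of Computer Science*, 2016.

[20] J. M. Danskin. The theory of max-min, with applications. *SIAM Journal on Applied Mathematics*, 14(4):641–664, 1966.

[21] S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.

## Appendix

This appendix proves Theorem 2. No constant depends on $d$.

For a function on $\mathbb R^{d-1}$, the $C^2$ norm is the supremum of its absolute value, the norm of its gradient, and the operator norm of its Hessian. Functions of the variable $x$ below are tacitly multiplied by a fixed smooth radial cutoff that equals one for $\|x\|\le3/2$ and zero for $\|x\|\ge2$.

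The learner's action space is

$$A=\{(a,v):v\in\mathbb R^{d-1},\ \|v\|\le r\},$$

where $0<a<1$ and $r$ is small enough that $A\subseteq B$. We put $x=v/r$. A bar denotes the last $d-1$ coordinates of a vector, and

$$F_q(v)=\lambda v+\bar G_q(a,v).$$

If $F_q(v)=0$, then $(a,v)$ is equilibrial. The first lemma is an approximate converse.

**Lemma 1.** *If $(a,v)$ is $\varepsilon$-equilibrial for $q$ and $\|v-F_q(v)/2\|\le r$, then $\|F_q(v)\|\le6\sqrt{\varepsilon/\mu}$.*

**Proof.** Let $(w,\xi)$ be an $\varepsilon$-equilibrium with $w=(a,v)$. Strong convexity of the adversary's cost gives $\mathbb E\|\xi(z)-\xi_z(w)\|^2\le2\varepsilon/\mu$. The map $\xi\mapsto\ell'_{+1}(w^{\mathsf T}\xi)\xi$ is 2-Lipschitz on $B$. So the gradient $g$ of $\theta_{+1}(\cdot,\xi)$ with respect to $v$ is within $2\sqrt{2\varepsilon/\mu}$ of $F_q(v)$.

Let $v^+$ be the projection of $v-g/2$ onto the ball of radius $r$. The learner's cost has a 2-Lipschitz gradient, so moving to $v^+$ saves at least $\|v-v^+\|^2$. Hence $\|v-v^+\|\le\sqrt\varepsilon$. The projection is non-expansive and fixes $v-F_q(v)/2$. It follows that $\|F_q(v)\|/2\le\sqrt\varepsilon+\sqrt{2\varepsilon/\mu}$. $\square$

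### Instances with a prescribed response

**Lemma 2.** *Fix a label and a score $s_0$ with $|s_0|<a$. For every $\Lambda>0$ there are $\mu,r,\tau>0$ with the following property. If $\varphi$ and $s-s_0$ are functions of $v$ with $C^2$ norm at most $\tau$, then some instance $z$ with this label satisfies*

$$\bar G_z(a,v)=-\rho(s(v))\big(\Lambda v+\nabla\varphi(v)\big)+\nabla(\ell_{+1}\circ s)(v)\qquad\text{for }\|v\|\le r.\tag{12}$$

*This remains true when $\mu$, $r$ and $\tau$ are decreased.*

**Proof.** We construct the conjugate of the regularizer. Let $b_0=-\ell'_{-1}(s_0)\ne0$ and $u^\circ=b_0(a,0)$. Near $u^\circ$, write $u=b\cdot(a,v)$. The coordinates $(b,v)$ are smooth functions of $u$, with derivatives bounded independently of $d$. Define

$$\Phi(u)=\varphi(v)+\frac\Lambda2\|v\|^2+b\,s(v)+\frac\Lambda2\big(b+\ell'_{-1}(s(v))\big)^2.\tag{13}$$

Let $\Phi^\circ$ be this function for $\varphi=0$ and $s=s_0$. Its second-order Taylor polynomial at $u^\circ$ is

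$$Q(u)=\frac{s_0u_1}{a}+\frac\Lambda2\Big(\frac{\|\bar u\|^2}{b_0^2}+\Big(\frac{u_1}{a}-b_0\Big)^2\Big).$$

The Hessian of $Q$ lies between $\Lambda I$ and $\Lambda(ab_0)^{-2}I$.

Let $\chi$ be a smooth cutoff that equals one within distance $R$ of $u^\circ$ and zero beyond distance $2R$, with $k$-th derivatives of order $R^{-k}$. Put $\widetilde\Phi=Q+\chi\cdot(\Phi-Q)$. The function $\Phi^\circ-Q$ has bounded third derivatives, and it vanishes at $u^\circ$ together with its first two derivatives. The function $\Phi-\Phi^\circ$ and its first two derivatives are $O(\tau)$ near $u^\circ$. So the Hessian of $\widetilde\Phi-Q$ is $O(R+\tau/R^2)$.

Choose first $R$ and then $\tau$ small. The Hessian of $\widetilde\Phi$ then lies between $\frac\Lambda2I$ and $\frac1\mu I$ everywhere, for a constant $\mu\le1$. Its conjugate is finite and $\mu$-strongly convex, with gradient $(\nabla\widetilde\Phi)^{-1}$. Let $K_z=B$, and let $\Omega_z$ be this conjugate on $B$, up to an additive constant.

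Given $w=(a,v)$ with $\|v\|\le r$, set

$$b=-\ell'_{-1}(s(v)),\qquad u=bw,\qquad\xi=\nabla\widetilde\Phi(u).$$

Then $u$ is within $O(r+\tau)$ of $u^\circ$, and $\xi$ is within $O(r+\tau)$ of $(s_0/a,0)$. For small $r$ and $\tau$, we therefore have $\widetilde\Phi=\Phi$ near $u$ and $\|\xi\|<1$.

The last term of Equation 13 has zero gradient at $u$. Differentiating with respect to $b$ and $v$ gives

$$w^{\mathsf T}\xi=s(v),\qquad b\,\bar\xi=\nabla\varphi(v)+\Lambda v+b\nabla s(v).$$

By the first identity, $\nabla\Omega_z(\xi)=u=-\ell'_{-1}(w^{\mathsf T}\xi)\,w$. So $\xi$ is the best response. Multiplying the second identity by $\ell'_{+1}(s(v))/b$ gives Equation 12. $\square$

We also use the standard fact that, for each fixed $\gamma>0$ and large $d$, there are exponentially many unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products are at most $\gamma$ in absolute value. Random sign vectors have this property, by Hoeffding's inequality and a union bound.

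**Proof of Theorem 2(a).** Choose a label and $s_0\in(-1,1)$ with $\rho_0=\rho(s_0)>0$, and choose $a\in(|s_0|,1)$. Apply Lemma 2 with $\Lambda$ so small that $\lambda=\Lambda\rho_0\le1$.

Take at least $e^{cd}$ nearly orthogonal unit vectors $u_j$. Let $\chi_j$ be translates of a fixed smooth radial bump, with disjoint supports, such that $\chi_j=1$ near $u_j/2$. For independent uniform bits $b_j$, define

$$\psi(x)=x_1\Big(1-\sum_jb_j\chi_j(x)\Big).$$

The $C^2$ norm of $\psi$ is bounded. Let $q$ be the distribution of the instance given by Lemma 2 for $s=s_0$ and $\varphi(v)=\vartheta\psi(v/r)$, where $\vartheta$ is a small constant. This instance satisfies

$$\lambda v+\bar G_z(a,v)=-\kappa\nabla\psi(x),\qquad\kappa=\rho_0\vartheta/r\le r.$$

For $n\le cd$, some index $j$ has $b_j=1$ in all $n$ instances with probability at least $1-\exp(-2^{-n}e^{cd})\ge1/2$. At $x=u_j/2$, the empirical field then vanishes, so this model is equilibrial in the empirical game. The population field at the same point has norm $\kappa/2$. By Lemma 1, the model is not $c$-equilibrial for small $c$. $\square$

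The same instances can be built wherever $\rho_0\ne0$. They show that $\sup_{w\in A}\|G_S(w)-G_q(w)\|$ can remain of constant order for $n\le cd$. Uniform convergence thus fails for opposed losses too, unless the learner's loss is constant.

**Lemma 3.** *Let the losses be aligned and not proportional, and let $C_0>0$. There are constants $a,\lambda,\mu,r$ and $\kappa\in(0,r]$ such that, for any functions $g,\psi$ of $C^2$ norm at most $C_0$, some distribution $q$ on three instances satisfies*

$$F_q(rx)=-\kappa\,g(x)\nabla\psi(x)\qquad\text{for }\|x\|\le1.$$

**Proof.** Choose $(s_1,y_1)$ with $\partial_s\rho(s_1,y_1)\ne0$ and $(s_2,y_2)$ with $\rho(s_2,y_2)>0$, where $|s_1|,|s_2|<a<1$. Write $\rho_1,\rho_2$ for the two values of $\rho$. Fix $\pi\in(0,1/2)$ and then $\Lambda>0$ so small that

$$\lambda=\Lambda\big(2\pi\rho_1+(1-2\pi)\rho_2\big)\in(0,1].$$

Take $\mu,r,\tau$ for which Lemma 2 holds at both points. In this proof we regard $g$ and $\psi$ as functions of $v=rx$.

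The function $\rho(\cdot,y_1)$ has a $C^2$ inverse near $s_1$. For small $\vartheta>0$ we can therefore define

$$\rho(s_\pm,y_1)=\rho_1\pm\vartheta g,\qquad\varphi_\pm=\pm\vartheta\psi,\qquad k=\ell_{+1}(s_+,y_1)+\ell_{+1}(s_-,y_1)-2\ell_{+1}(s_1,y_1).$$

The functions $s_\pm-s_1$, $\varphi_\pm$ and $k$ have $C^2$ norm $O(\vartheta)$. Lemma 2 gives two instances with label $y_1$, and their fields in Equation 12 add up to

$$-2\rho_1\Lambda v-2\vartheta^2g\nabla_v\psi+\nabla_vk.$$

Give each of them probability $\pi$. The third instance has probability $1-2\pi$, label $y_2$, constant score $s_2$, and $\varphi=\pi k/((1-2\pi)\rho_2)$. Its weighted contribution is $-(1-2\pi)\rho_2\Lambda v-\pi\nabla_vk$.

The terms in $k$ cancel, and the terms linear in $v$ cancel against $\lambda v$. What remains is $F_q=-2\pi\vartheta^2g\nabla_v\psi$. This is the claim with $\kappa=2\pi\vartheta^2/r$, which is at most $r$ for small $\vartheta$. $\square$

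### A fixed point at the end of a path

Let $V=\{0,\dots,m\}$, let $e_j$ be the unit vectors of $\mathbb R^V$, and let $h=1/40$. A *path system* is a directed graph on $V$ whose components are directed paths, possibly single vertices. We identify it with its edge set.

**Lemma 4.** *There is an absolute constant $L_0\ge1$ such that each path system $H$ has a map $f_H$ from $\mathbb R^V$ to the probability vectors with these properties.*

*(i) The map $f_H$ is $L_0$-Lipschitz in the maximum norm.*

*(ii) The value $f_H(p)$ depends on $H$ only through the edges that meet the support of $p$. It is supported on vertex $0$, the support of $p$, and the neighbors of that support.*

*(iii) Let $H$ be a Hamiltonian path from $0$ to $j^*$. If $\|p-f_H(p)\|_\infty<h$ or $\|p-e_{j^*}\|_\infty\le h$, then $f_H(p)=e_{j^*}$.*

**Proof.** Let $\Gamma$ consist of all points $e_j$ and the segments $[e_i,e_j]$ for the edges of $H$. Let $D(p)$ be the distance from $p$ to $\Gamma$ in the maximum norm.

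If $D(p)<1/10$, the set $I(p)=\{j:p_j>1/5\}$ is a vertex or an edge, and it contains a vertex with $p_j>2/5$. Number the vertices of its component $0,1,\dots$ along the path. Let $P(\cdot)$ interpolate their unit vectors linearly, and keep it constant beyond the two ends. Let $\tau(p)$ be the average position of the vertices in $I(p)$, with weights $p_j-1/5$.

Let $t(D)$ equal $1$ for $D\le h$ and $-1$ for $D\ge2h$. Let $\gamma(D)$ equal $1$ for $D\le2h$ and $0$ for $D\ge3h$. Both are linear in between. With $D=D(p)$, define

$$f_H(p)=(1-\gamma(D))\,e_0+\gamma(D)\,P\big(\tau(p)+t(D)\big),\tag{14}$$

where the second term is omitted if $\gamma(D)=0$.

For (i), take two points of $\{D<1/10\}$ at distance less than $1/5$. Their sets $I$ share a vertex, so both lie among three consecutive vertices. The weights in each average sum to at least $1/5$. Hence $\tau$, and with it $f_H$, is locally Lipschitz on this set with an absolute constant. On $\{D>3h\}$ the map is constant. These two open sets cover $\mathbb R^V$, which proves (i).

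For (ii), any point of $\Gamma$ within distance $1/10$ of $p$ is a vertex of the support of $p$ or lies on an edge that meets it. Moving by at most one unit from position $\tau(p)$ uses only edges that meet $I(p)$.

For (iii), name the vertices by their positions, so that $j^*=m$. Let $\|p-f_H(p)\|_\infty<h$, and suppose that $f_H(p)\notin\Gamma$. Then $0<\gamma<1$ and $t=-1$. Moreover $\tau>2$, because otherwise $f_H(p)\in[e_0,e_1]$. Some $k\in I(p)$ has $k\ge\tau$, whereas $f_H(p)$ is supported on positions below $\tau$. The two vectors thus differ by more than $1/5$ at $k$, a contradiction.

Therefore $f_H(p)\in\Gamma$. This gives $D<h$ and $f_H(p)=P(\tau+1)$. Some $k\in I(p)$ has $k\le\tau$. If $\tau+1\le m$, then $P(\tau+1)$ vanishes at $k$, which is again a contradiction. Hence $f_H(p)=e_m$.

Finally, if $\|p-e_m\|_\infty\le h$, then $D\le h$ and $\tau=m$, so $f_H(p)=e_m$. $\square$

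The next lemma moves this map into dimension $d-1$. It also expresses the map as a mean of products, each built from only part of the path.

**Lemma 5.** *There are absolute constants $c,C_0$ such that, for large $d$, there are $m\ge e^{cd}$ and unit vectors $u_0,\dots,u_m\in\mathbb R^{d-1}$ with the following properties. Each Hamiltonian path $\Pi$ starting at $0$ has a continuous self-map $T_\Pi$ of the unit ball. Each path system $H$ has a distribution of pairs $(g,\psi)$ of $C^2$ norm at most $C_0$, which depends on $H$ only.*

*(i) Let $\Pi$ end at $j^*$. If $\|x-T_\Pi(x)\|\le h/4$, then $T_\Pi(x)=u_{j^*}$, and $j^*$ is the unique maximizer of $u_j^{\mathsf T}x$.*

*(ii) If $H$ retains each edge of $\Pi$ independently with probability $1/2$, then $\mathbb E[g\nabla\psi]=T_\Pi$ on the unit ball.*

**Proof.** Let $\delta=h/(20L_0)$. Choose the $u_j$ with $|u_i^{\mathsf T}u_j|\le\delta^2/8$ for $i\ne j$, and let $U$ have them as columns. Let $\operatorname{soft}(t)=\operatorname{sign}(t)\max(|t|-3\delta,0)$ act coordinatewise. Let $\zeta$ have independent coordinates with a fixed smooth density supported on $[-\delta,\delta]$. Define

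$$\tilde f_H(p)=\mathbb E\,f_H(\operatorname{soft}(p+\zeta)),\qquad T_\Pi(x)=U\tilde f_\Pi(U^{\mathsf T}x).$$

Since $\tilde f_\Pi$ takes probability vectors as values, $T_\Pi$ maps into the unit ball. The argument of $f_H$ is within $4\delta$ of $p$, so $\|\tilde f_H-f_H\|_\infty\le h/5$.

*Proof of (i).* For $p=U^{\mathsf T}x$ we have

$$\|p-f_\Pi(p)\|_\infty\le h/4+\delta^2/8+h/5\le h/2.$$

Lemma 4(iii) gives $\|p-e_{j^*}\|_\infty\le h/2$, which identifies $j^*$. Every value of $\operatorname{soft}(p+\zeta)$ is then within $h$ of $e_{j^*}$. By Lemma 4(iii) again, $\tilde f_\Pi(p)=e_{j^*}$.

*Proof of (ii).* Define

$$\hat f_H=\sum_{E\subseteq H}2^{|E|}(-1)^{|H\setminus E|}\,\tilde f_E.\tag{15}$$

Average over a random half $H$ of $\Pi$. In the coefficient of $\tilde f_E$, each edge of $E$ contributes the factor $\frac12\cdot2=1$. Each other edge of $\Pi$ contributes $\frac12-\frac12=0$. Hence $\mathbb E\hat f_H=\tilde f_\Pi$.

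Let $k$ be smooth, with $k(t)=0$ for $|t|\le3\delta/2$ and $k(t)=1$ for $|t|\ge2\delta$. Put $\chi_0=1$. For $j\ne0$, put $\chi_j(x)=1-\prod_i(1-k(u_i^{\mathsf T}x))$, where $i$ ranges over $j$ and its neighbors in $H$. With independent uniform signs $\sigma_j$, set

$$g(x)=\sum_j\sigma_j\,\hat f_H(U^{\mathsf T}x)_j,\qquad\psi(x)=\sum_j\sigma_j\,\chi_j(x)\,u_j^{\mathsf T}x.$$

Suppose that $\hat f_H(U^{\mathsf T}x)_j\ne0$ and $j\ne0$. By Lemma 4(ii), $j$ or one of its neighbors is a vertex $i$ with $|u_i^{\mathsf T}x|>2\delta$. So $\chi_j=1$ near $x$. It follows that $\mathbb E_\sigma[g\nabla\psi]=U\hat f_H(U^{\mathsf T}x)$, and averaging over $H$ proves (ii).

*Bounding the $C^2$ norms.* Fix $x_0$ with $\|x_0\|\le2$, and let $J=\{j:|u_j^{\mathsf T}x_0|>\delta\}$. Summing the vectors $u_j$, $j\in J$, with suitable signs gives

$$|J|\,\delta\le2\sqrt{|J|+|J|^2\delta^2/8}.$$

Thus $|J|\le K=8/\delta^2$. Near $x_0$, all coordinates outside $J$ are removed by the soft threshold and lie in the region where $k=0$.

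Near $x_0$, each coordinate of $\tilde f_E(U^{\mathsf T}x)$ is therefore a bounded function of at most $K$ unit linear forms, convolved with a fixed smooth kernel. Its first two derivatives are bounded by an absolute constant. It depends on $E$ only through the at most $2K$ edges of $H$ that meet $J$. Every other edge contributes a factor $2-1=1$ in Equation 15, which leaves coefficients of total absolute value at most $3^{2K}$.

Finally, at most $3K+1$ terms of $g$ and of $\psi$ are nonzero near $x_0$. Both functions thus have bounded $C^2$ norm. $\square$

**Proof of Theorem 2(b).** Enlarge $C_0$ to cover the functions $-1$ and $\|x\|^2/2$, and take the constants of Lemma 3. Set

$$\eta=\frac{48}{\kappa h}\sqrt{\varepsilon/\mu},$$

which is at most one for $\varepsilon\le c$. Given a Hamiltonian path $\Pi$ starting at $0$, draw a pair $(g,\psi)$ as follows.

- With probability $\eta/2$, draw a random half $H$ of $\Pi$ and then a pair as in Lemma 5.
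- With probability $\eta/2$, take $(-1,\|x\|^2/2)$.
- Otherwise, take $(0,0)$.

Then draw an instance from the distribution that Lemma 3 assigns to the pair. The resulting distribution $q_\Pi$ satisfies

$$F_{q_\Pi}(rx)=\frac{\kappa\eta}2\big(x-T_\Pi(x)\big).$$

Since $\kappa\le r$, the point $rx-F_{q_\Pi}(rx)/2$ is a convex combination of $rx$ and $rT_\Pi(x)$. Lemma 1 therefore applies at every model. An $\varepsilon$-equilibrial model has $\|x-T_\Pi(x)\|\le h/4$, and by Lemma 5(i) it determines the last vertex $j^*$ of $\Pi$. An exactly equilibrial model has $x=T_\Pi(x)=u_{j^*}$. An equilibrium exists and best responses are unique, so the game has exactly one Nash equilibrium.

It remains to bound the probability of guessing $j^*$. Draw $\Pi$ uniformly. Reveal to the rule all subgraphs $H_1,\dots,H_k$ used in generating the sample, together with all other random choices made in the draws. Those other choices are independent of $\Pi$, and the sample is a function of the revealed data.

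Given $k$, the subgraphs have likelihood $2^{-mk}$ under every path that contains their union, and likelihood zero under every other path. Let $N$ be the number of edges missing from the union. The union has $N$ components besides that of vertex $0$, and all orders of these components are equally likely. Any guess of $j^*$ is thus correct with conditional probability at most $1/\max(N,1)\le2/(N+1)$.

Given $k$, the variable $N$ is binomial with parameters $m$ and $2^{-k}$. So $\mathbb E[1/(N+1)\mid k]\le2^k/(m+1)$. The variable $k$ is binomial with parameters $n$ and $\eta/2$. The probability of success, averaged over $\Pi$, is therefore at most

$$\frac{2(1+\eta/2)^n}{m+1}\le2\exp(\eta n/2-cd).$$

For some $\Pi$ the probability is at most this average. Since $\eta=O(\sqrt\varepsilon)$, Equation 11 follows. $\square$
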